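# Federated Averaging with Probabilistically Activated Agents: The Best Linear Rate Is Set by the Probability That All Are Active

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Federated Learning (FL) with stateless agents that become active at random and run local stochastic variance reduced gradient (SVRG) steps. We ask how fast the method can converge when the aggregation weights are completely free, so that they may be negative, unbounded and chosen with knowledge of the data. Suppose that only $J$ of the $K$ rounds either have all $N$ agents active or use vectors stored by the server. For smooth strongly convex costs with a fixed condition number $\kappa$, we prove that the worst-case relative error is at least $(1-1/\sqrt\kappa)^J e^{-O(\log^2 (NK))}$. The base $1-1/\sqrt\kappa$ is optimal. Thus all the other rounds contribute nothing to the linear rate, however many local steps they contain. In particular, for activation probabilities $p_1,\dots,p_N$, a server that keeps only the model needs $\Theta(\log(1/\epsilon)/\prod_n p_n)$ rounds to reach a small error $\epsilon$. Ignoring every round in which some agent is absent is optimal up to a constant.

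## I. Introduction

FL trains a shared model on data that stays with its owners. In its basic form, FedAvg [1], a server broadcasts the model, the available agents improve it locally, and the server combines the results. The agents keep nothing between rounds, and the server keeps only the model. This makes the method suitable for devices whose availability is unpredictable.

Rostami and Kia [2] consider agents that are activated independently with non-uniform probabilities. Their agents use SVRG [3] to suppress local sampling noise, and their server weights each update by the inverse of its activation probability. The activation noise survives this construction. However, the server *observes* this noise, and it could try to cancel it with better weights. History-dependent weights [4] and data-dependent extrapolation [5] are already in use. Methods that store additional vectors converge linearly under partial participation [6], [7]. It is natural to ask what linear rate the weights alone can deliver.

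Existing lower bounds do not answer this question. The bound of [6] assumes non-adaptive convex weights and a unit server step. The sharp bounds for FedAvg [8] and for shuffling methods [9] assume a constant step size, and [10] treats a fixed local update with full participation. The closest results in spirit show that resolvent splittings of three or more operators need additional memory [11], [12]. They concern stationary iterations that use each resolvent once. None of these results covers long schedules of arbitrary weights. Such schedules have real power: for small condition numbers they beat the $1/K^2$ rates of [6], [9] (Lemma V.1).

In this paper, we prove a lower bound that holds on a single problem instance for all activation patterns, all real weights and all numbers of local steps. It also allows the server to use memory occasionally, as in the periodic amplification of [13]. A round with full participation or with memory turns out to be worth at most one gradient of the global cost. All the remaining rounds together are worth at most a quasi-polynomial factor. For the model of [2], the best linear rate is therefore governed by the *product* of the activation probabilities.

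The proof places a hard function behind a sequence of nested gates. The hard function is a version of the construction of Drori and Taylor [14], made robust in the sense of the zero chains of [15]. The gates and their analysis are the new ingredients. We show that an excursion with a noticeable effect at one gate must contain two such groups of excursions at the preceding gate. This doubling is analogous to the growth of word length along the derived series of a free group [16].

*Organization:* Section II fixes the notation, and Section III states the problem. Section IV describes the class of algorithms. Section V gives the results, and Section VI concludes. The main proof is in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $e_n$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The letter $C$ denotes absolute constants. Given $\mathsf L>\mu>0$, let
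$$\kappa=\frac{\mathsf L}{\mu},\qquad r=1-\frac1{\sqrt\kappa},\qquad q=\frac{\kappa-1}{\kappa+1}\le 2r .$$

We use two known facts about a $\mu$-strongly convex function with $\mathsf L$-Lipschitz gradient and minimizer $\theta^\star$.

* A gradient step of length $2/(\mu+\mathsf L)$ multiplies the distance to $\theta^\star$ by at most $q$.
* The method ITEM of Taylor and Drori [17] uses $J$ gradients and outputs $\hat\theta$ with $\|\hat\theta-\theta^\star\|\le\sqrt\kappa\,r^J\|\theta^0-\theta^\star\|$. Its query points and its output lie in $\theta^0$ plus the span of the earlier gradients.

## III. Problem statement

A server and $N\ge2$ agents seek the minimizer $\theta^\star$ of
$$f(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad f_n(\theta)=\frac1{L_n}\sum_{i=1}^{L_n}f_{n,i}(\theta),\qquad\theta\in\mathbb R^d .$$

**Assumption 1** (Smooth and strongly convex local costs). Each $f_n$ is $\mu$-strongly convex and has an $\mathsf L$-Lipschitz gradient.

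Let $\mathcal A^k$ be the set of agents active in round $k$. The round is *full* if $\mathcal A^k=\{1,\dots,N\}$. Our main theorem holds for every sequence of active sets. We then apply it to the following model.

**Assumption 2** (Probabilistic activation). Agent $n$ is active in round $k$ with probability $p_n^k$, independently across agents and rounds.

Under Assumption 2, round $k$ is full with probability $P_k=\prod_n p_n^k$.

## IV. Federated learning with free aggregation weights

Algorithm 1 keeps the local layer of [2] and leaves all of its parameters free.

> **Algorithm 1: FedAvg-SVRG with free weights and optional memory**
>
> For $k=0,\dots,K-1$:
>
> 1. Each $n\in\mathcal A^k$ starts from $\theta^k$ and runs $S_n^k$ SVRG epochs of $M_n^k$ steps, with step size $\delta_n^k\in(0,1/\mathsf L]$. An epoch that starts at $\tilde w$ repeats
> $$w\leftarrow w-\delta_n^k\big(\nabla f_{n,i}(w)-\nabla f_{n,i}(\tilde w)+\nabla f_n(\tilde w)\big)$$
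> with a random index $i$. The agent returns its last iterate $w_n^k$.
> 2. The server does one of the following.
>    * *Aggregation:* $\theta^{k+1}=\theta^k+\sum_{n\in\mathcal A^k}c_n^k(w_n^k-\theta^k)$, with any $c_n^k\in\mathbb R$.
>    * *Memory update:* $\theta^{k+1}$ is any affine combination of $\theta^0$ and the messages received so far.
>
> Output any affine combination $\hat\theta$ of $\theta^0$ and all messages.

All choices may depend on the data and on the entire activation sequence. A round is *ordinary* if it is not full and the server uses aggregation. Every other round is *special*, and $J$ denotes the number of special rounds. A method is *memoryless* if it always uses aggregation. For such a method, $J$ is the number of full rounds.

The algorithm of [2] is the memoryless method with $c_n^k=1/(Np_n^k)$. Exact convergence with a constant step size is asserted in [2, Lemma V.1], but it fails for heterogeneous agents. To see this, take $f_{n,i}(\theta)=\frac12(\theta-b_n)^2$ with unequal $b_n$ of mean $\bar b$, constant $\delta,S,M$, and $p_n^k=p<1$. The conditional variance of every new iterate is at least
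$$\big(1-(1-\delta)^{SM}\big)^2\,\frac{1-p}{N^2p}\sum_n(b_n-\bar b)^2>0 .$$

## V. Convergence analysis

Throughout, let $\Lambda=\kappa NK/r$ and $D=\|\theta^0-\theta^\star\|$.

**Theorem V.1** (Lower bound for all weights and activation patterns). *Let $N,K\ge2$ and $\mathsf L>\mu>0$. There are costs satisfying Assumption 1 in dimension $O(K+N\log\Lambda)$, and a point $\theta^0\neq\theta^\star$, such that every $K$-round run of Algorithm 1 satisfies*
$$\|\hat\theta-\theta^\star\|\ \ge\ e^{-C\log^2\Lambda}\Big(1-\frac1{\sqrt\kappa}\Big)^{J}D. \tag{1}$$
*Moreover, each $\nabla f_n-\nabla f$ is bounded by $3\sqrt N\mu D$ and is $(2\mu/K)$-Lipschitz.*

The proof is in the Appendix. The last sentence of the theorem shows that neither bounded heterogeneity nor nearly identical Hessians removes the obstruction. The next result shows that the base in (1) is exact.

**Theorem V.2** (Matching upper bound). *Let Assumption 1 hold. Suppose that memory updates are allowed in rounds $k_1<\dots<k_J$, and that every agent is active at least once in each interval $(k_{i-1},k_i]$, where $k_0=-1$. This condition holds in particular if the rounds $k_i$ are full. Then Algorithm 1 can achieve $\|\hat\theta-\theta^\star\|\le\sqrt\kappa\,r^JD$.*

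*Proof.* Take $S=M=1$ and $\delta=1/\mathsf L$, so that $w_n^k-\theta^k=-\nabla f_n(\theta^k)/\mathsf L$. Use zero weights outside the rounds $k_i$. The broadcast model is then constant on each interval, and the messages from that interval give $\nabla f$ at this model. In round $k_i$, perform one step of ITEM. ∎

**Corollary V.1** (Best rate under probabilistic activation). *Let Assumptions 1 and 2 hold.*

*(a) On the instance of Theorem V.1, every method that uses memory updates only in full rounds, and hence every memoryless method, satisfies*
$$\mathbb E\|\hat\theta-\theta^\star\|\ \ge\ e^{-C\log^2\Lambda}\,D\prod_{k=0}^{K-1}\Big(1-\frac{P_k}{\sqrt\kappa}\Big).$$

*(b) A method that uses memory updates only in full rounds has expected error at most $\sqrt\kappa\,D\prod_k(1-P_k/\sqrt\kappa)$ on every instance. A memoryless method has expected error at most $D\prod_k\big(1-2P_k/(\kappa+1)\big)$ on every instance.*

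*(c) Suppose that $P_k=P>0$ and $\kappa\ge4$. Let $K_\epsilon$ be the least number of rounds in which a memoryless method can guarantee expected error $\epsilon D$. There is an absolute constant $C'$ such that, whenever $\log(1/\epsilon)\ge C'\log^2(\kappa N/P)$,*
$$\frac{\sqrt\kappa}{4P}\log\frac1\epsilon\ \le\ K_\epsilon\ \le\ \Big\lceil\frac{\kappa+1}{2P}\log\frac1\epsilon\Big\rceil .$$

*Proof.* Here $J$ counts the full rounds, so $\mathbb E\,x^J=\prod_k(1-(1-x)P_k)$. Part (a) follows from (1), because the instance does not depend on the run.

The first claim of (b) follows from Theorem V.2. For the second, take a gradient step of length $2/(\mu+\mathsf L)$ in each full round and use zero weights otherwise. The error is then at most $q^JD$. This also gives the upper bound in (c).

For the lower bound in (c), put $x=\log(1/\epsilon)$. Since $P/\sqrt\kappa\le1/2$, part (a) requires $x\le 2KP/\sqrt\kappa+C\log^2\Lambda$. If $K\le\sqrt\kappa\,x/(4P)$, this gives $x\le2C\log^2(\kappa^{3/2}Nx/P)$, which is false for large enough $C'$. ∎

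***Remark.*** For constant $P$, parts (a) and (b) show that the optimal contraction per round is exactly $1-P/\sqrt\kappa$ when memory is used only in full rounds. They also give $K_\epsilon=\Theta(P^{-1}\log(1/\epsilon))$ as $\epsilon\to0$, for every fixed $\kappa>1$. If all agents are active with probability $p$, the constant in front of $\log(1/\epsilon)$ is thus of order $p^{-N}$. In contrast, a server with one additional vector can hold the model fixed and accumulate $\nabla f$ in $O(p^{-1}\log N)$ expected rounds. That one vector is worth a factor exponential in $N$, and no weighting rule can replace it.

We finally show that the squared logarithm in (1) is necessary. The construction borrows the idea of computing in an occupied register from [18], [19].

**Lemma V.1** (What ordinary rounds can achieve). *Let Assumption 1 hold, let the agents be active one at a time in cyclic order, and let $\theta_1^\star$ minimize $f_1$. For all integers $m\ge0$ and all $\eta>0$, some memoryless run of $K=2^mN(N+4)$ rounds satisfies $\|\theta^K-\theta^\star\|\le q^m\|\theta_1^\star-\theta^\star\|+\eta$.*

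*Proof.* Place the origin at $\theta_1^\star$. Say that a continuous map has *cost* at most $b$ if it is a locally uniform limit of compositions of at most $b$ single-agent aggregations with $M=1$. Costs add under composition, and bounds on the cost pass to locally uniform limits.

The map $x\mapsto\lambda x$ has cost at most one: use agent 1 with weight $1-\lambda$ and let $S\to\infty$. Let $U_t$ be the composition of the $N$ maps $x\mapsto x-\frac tN\nabla f_n(x)$. It has cost at most $N$, and $U_t(x)=x-t\nabla f(x)+O(t^2)$ locally uniformly.

Suppose that translation by $v$ has cost at most $b$. By conjugation with a scaling, translation by any multiple of $v$ has cost at most $b+2$. With $h=2/(\mu+\mathsf L)$,
$$\frac ht\,U_t\Big(v+\frac th x\Big)+\Big(1-\frac ht\Big)v\ \longrightarrow\ x+v-h\nabla f(v)\qquad(t\to0).$$
So translation by $v-h\nabla f(v)$ has cost at most $2b+N+4$. Starting from $v=0$, translation by the $m$th gradient descent iterate has cost at most $(2^m-1)(N+4)$. Apply it after the map $x\mapsto0$. Each aggregation takes at most $N$ rounds, including the wait for its agent. ∎

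Take $N=2$ and $r=1/K$. On any instance with the heterogeneity bound of Theorem V.1, Lemma V.1 gives error $e^{-\Omega(\log^2\Lambda)}D$ with $J=0$. Hence $\log^2\Lambda$ in (1) cannot be replaced by $o(\log^2\Lambda)$.

## VI. Conclusions

For stateless agents running local SVRG, the linear rate is determined by the rounds that are full or use server memory. Each such round yields at best the factor $1-1/\sqrt\kappa$, whatever weights are used. Under independent activation, the best memoryless rate is therefore proportional to $\prod_np_n$.

The result concerns high accuracy and high dimension, and its constants are not optimized. It also depends on the form of the local solver. With two agents and exact proximal steps, forward–backward splitting converges linearly without full rounds.

Two questions are left open. The first is the best correction factor in (1) at fixed $\kappa$. The second is the dependence on $\kappa$ for strictly memoryless methods. It lies between $\sqrt\kappa$ and the $\kappa^{0.787}$ obtained by using silver step sizes [20] in the full rounds.

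## Appendix

We construct the instance, prove five auxiliary lemmas, and then prove Theorem V.1.

### A. The instance

Define $Q=K+2$ and the numbers $\gamma,a,\ell,\nu$ by
$$\gamma=\frac r{2K},\qquad 1-\frac1a=\Big(1-\frac1K\Big)r,\qquad \ell=a^2-1,\qquad \nu=\Big(1-\frac1a\Big)\sqrt{1-\frac1K}.$$
Then $1<a<\sqrt\kappa$ and $\gamma\le1/4$. After rescaling the costs and the step sizes, we may assume $\mu=1-\gamma$. Since $\kappa/a^2=(1+r\sqrt\kappa/K)^2\ge1+4\gamma$, we have
$$\mathsf L=\kappa(1-\gamma)\ge a^2+\gamma .$$
In particular, every local step size is less than one.

**Lemma A.1** (A robust chain). *There is a convex $H:\mathbb R^Q\to\mathbb R$ with $\ell$-Lipschitz gradient such that:*

1. *$|\partial_iH(y)|\le a\nu^i$ for all $y$ and $i$;*
2. *$\nabla H(y^\star)=-y^\star$, where $y_i^\star=\nu^i$;*
3. *if $y_i\le\nu^i/(2K)$ and $y_l=0$ for all $l>i$, then $\partial_lH(y)=0$ for all $l>i$.*

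*Proof.* For $1=m_0\ge m_1\ge\dots\ge m_Q\ge0$, put
$$v_i=\nu^i\big(am_{i-1}-(a-1)m_i\big)\in[0,a\nu^i].$$
Define
$$H(y)=\max_m\sum_{i=1}^Q\Big(-v_iy_i-\frac{v_i^2}{2\ell}-\beta\nu^{2i}m_i\Big),$$
where
$$\beta=\frac{a^2(a-1-a\nu^2)}{\ell}=\frac{a(a-1)}\ell\Big(1+\frac{a-1}K\Big).$$
The map $m\mapsto v$ is affine and injective. So $y\mapsto H(-y)$ is the conjugate of a $(1/\ell)$-strongly convex function. Hence $H$ is convex, its gradient is $\ell$-Lipschitz, and $\nabla H(y)=-v$ at the maximizer. This proves 1.

The derivative of the maximand with respect to $m_l$ is
$$(a-1)\nu^l\Big(y_l+\frac{v_l}\ell\Big)-a\nu^{l+1}\Big(y_{l+1}+\frac{v_{l+1}}\ell\Big)-\beta\nu^{2l}, \tag{A.1}$$
with the middle term absent for $l=Q$. At $y=y^\star$ and $m=\mathbf 1$, we have $v=y^\star$, and (A.1) is nonnegative by the first formula for $\beta$. By concavity, $m=\mathbf 1$ is the maximizer. This proves 2.

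Under the hypothesis of 3, for each $l\ge i$ and each feasible $m$, the second formula for $\beta$ bounds (A.1) by
$$(a-1)\nu^l\Big(y_l-\frac{a\nu^l}{(a+1)K}\Big)<0 .$$
If $m_i>0$, decreasing the last nonzero entry of $m$ would therefore increase the maximand. So the maximizer has $m_l=0$ for $l\ge i$, and $v_l=0$ for $l>i$. ∎

Let $\sigma=1/(16aK^2)$ and $A=N+a\sqrt Q$. Choose $B=\lceil C_1\log\Lambda\rceil\ge3$ and then $\rho=\Lambda^{-C_2}$, and put $\varepsilon=25N\rho$. For large enough absolute constants $C_1$ and $C_2$,
$$K(2/3)^{B-2}\le\tfrac12\sigma^{1/20},\qquad 3K(200\varepsilon)^{1/20}\le\tfrac12\sigma^{1/20},\qquad C_0BA^2\rho\le\gamma. \tag{A.2}$$
Here $C_0$ is a large absolute constant determined by the cutoff functions below. These inequalities imply $\varepsilon\le1/200$ and $24aK\rho\le1$.

Write $x=(x_0,\dots,x_B)$, with $x_j\in\mathbb R^N$ for $j<B$ and $x_B\in\mathbb R^Q$. Let $z_j(x)=\rho^{-2j}x_j$ be the normalized blocks. Let $x^\star$ be the point with $z_j=\mathbf 1$ for $j<B$ and $z_B=y^\star$. For $1\le j\le B$, define the *gate*
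$$G_j=\{x:\ \|x_{<j}-x^\star_{<j}\|\le\rho^{2j-1}\},$$
where $x_{<j}=(x_0,\dots,x_{j-1})$. The gates are nested, and
$$\|z_j(x)-\mathbf 1\|\le\rho\quad\text{on }G_{j+1}\qquad(0\le j<B). \tag{A.3}$$

Fix smooth functions $\psi$ and $\chi$ that are bounded together with their first two derivatives. We require $\psi(t)=t$ on $[-1,1]$ and $0\le\psi'\le1$. We also require $0\le\chi\le1$, with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$. Put $h_{n,j}(y)=N(y_n-1)$ for $j<B$, and $h_{n,B}(y)=H(y^\star)-H(y)$. The costs are
$$f_n(x)=\frac12\|x\|^2-N\langle e_n,x_0\rangle-\sum_{j=1}^B\rho^{4j-1}\,\psi\big(\rho\,h_{n,j}(z_j)\big)\,\chi\Big(\frac{\|x_{<j}-x^\star_{<j}\|^2}{\rho^{4j-2}}\Big). \tag{A.4}$$

Take $\theta^0=0$ and $f_{n,i}=f_n$ for all $i$. Local SVRG is then gradient descent on $f_n$. We call the points at which it evaluates $\nabla f_n$ *queries*.

**Lemma A.2** (Properties of the instance). *The costs (A.4) satisfy Assumption 1 and the heterogeneity bounds of Theorem V.1, and $\theta^\star=x^\star$. The field $F_n(x)=x-\nabla f_n(x)$ has blocks*
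$$z_j(F_n(x))=g_{n,j}(x)\big(Ne_n+b_{n,j}(x)\big)\quad(j<B),\qquad z_B(F_n(x))=-g_{n,B}(x)\nabla H(z_B), \tag{A.5}$$
*where $\|b_{n,j}\|\le\rho$ and $1=g_{n,0}\ge g_{n,1}\ge\dots\ge g_{n,B}\ge0$. For $j\ge1$, $g_{n,j}$ vanishes outside $G_j$.*

*Proof.* Let $g_{n,j}=\psi'\chi$, with the arguments of the $j$th summand of (A.4). This function lies in $[0,1]$ and vanishes outside $G_j$. For $j<B$, it equals one on $G_{j+1}$. This gives the ordering.

The gradient of the $j$th summand is $\rho^{2j}g_{n,j}\nabla h_{n,j}$ in block $j$, and $2\rho\psi\chi'\cdot(x_{<j}-x^\star_{<j})$ in the earlier blocks. So the summands after the $j$th affect block $j$ only on $G_{j+1}$, where $g_{n,j}=1$. By (A.3), their total effect on the normalized block has norm at most $CB\rho^2\le\rho$. This proves (A.5).

At $x^\star$, every $g_{n,j}$ is one and every $b_{n,j}$ is zero. With Lemma A.1(2), this gives $\frac1N\sum_nF_n(x^\star)=x^\star$, that is, $\nabla f(x^\star)=0$.

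The gradient of $f_n$ is locally Lipschitz, and $\|\nabla h_{n,j}\|\le A$. Almost everywhere, the Hessian of the $j$th summand has $(j,j)$ block
$$g_{n,j}\nabla^2h_{n,j}+\rho\,\psi''\chi\,\nabla h_{n,j}\nabla h_{n,j}^\top .$$
Its mixed part has norm at most $C\rho A$, and its part in $x_{<j}$ has norm at most $C\rho$. Therefore
$$\nabla^2f_n=I+\big(0\oplus g_{n,B}\nabla^2H\big)+E_n,\qquad \|E_n\|\le C_0BA^2\rho\le\gamma .$$
The eigenvalues lie in $[1-\gamma,\,a^2+\gamma]\subseteq[\mu,\mathsf L]$, which gives Assumption 1.

The $B$th summand is the same for all agents. So $\nabla f_n-\nabla f$ is Lipschitz with constant $2\gamma\le2\mu/K$, and its norm is at most $\sqrt2N+CN\rho^2\le2N$. Finally, $\sqrt N\le D\le2\sqrt N$ and $\mu\ge3/4$, so $2N\le3\sqrt N\mu D$. ∎

### B. Ordinary rounds have almost no effect behind the last gate

Fix any run. The local iterates of agent $n$ in round $k$, with $\delta=\delta_n^k$, are
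$$x^t=(1-\delta)^t\theta^k+\sum_{t'<t}\delta(1-\delta)^{t-1-t'}F_n(x^{t'}). \tag{A.6}$$
Call round $k$ a *$j$-round* if some query in that round lies in $G_j$. For a $2$-round $k$, let $\eta_k$ be the first coordinate of $z_1(\theta^k)$, and put
$$\zeta_j^k=z_j(\theta^k)/\eta_k .$$
The next lemma shows in particular that $\eta_k>0$. This normalization is needed because an agent can reach a gate from a model that is far from it.

**Lemma A.3** (Local passages are short).

1. *If $x^t\in G_1$, then $\delta\cdot\#\{t'<t:x^{t'}\in G_1\}\le6\rho$.*
2. *If a query $x^t$ lies in $G_2$, then $(1-\delta)^t\eta_k\in[1/2,2]$.*
3. *If $k$ is a $(j+1)$-round with $1\le j<B$, then $\|\zeta_j^k-\mathbf 1\|_\infty\le\varepsilon$.*

*Proof.* Let $\xi$ be coordinate $n$ of block $0$. By (A.5), a local step replaces $\xi$ by $(1-\delta)\xi+\delta(N+b)$ with $|b|\le\rho$. If $\xi\le3/2$, it increases by at least $\delta/3$. If $\xi>3/2$, it remains above $3/2$. On $G_1$ we have $|\xi-1|\le\rho$. Thus two visits to $G_1$ are at most $6\rho/\delta$ steps apart, which proves 1.

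Now let $x^t\in G_{j+1}$ and $1\le i\le j$. Only queries in $G_1$ contribute to block $i$ of the sum in (A.6). By part 1, (A.3) and (A.5),
$$\|(1-\delta)^tz_i(\theta^k)-\mathbf 1\|_\infty\le\rho+6\rho(N+\rho)\le10N\rho .$$
The case $i=1$ gives 2. Dividing the case $i=j$ by the first coordinate of the case $i=1$ gives 3. ∎

For $2\le j\le B$, a *$j$-loop* is an interval $[k,k')$ between consecutive $j$-rounds $k<k'$. It is *ordinary* if the rounds $k,\dots,k'-1$ are all ordinary. By (A.6), an aggregation has the form
$$\theta^{k+1}=\alpha_k\theta^k+\sum_{n\in\mathcal A^k}\sum_t\omega_{n,t}F_n(x_n^t).$$
Here $\alpha_k$ is a scalar, $x_n^t$ are the queries of agent $n$, and every $\omega_{n,t}$ has the sign of $c_n^k$.

For an ordinary $j$-loop $[k,k')$, define
$$\lambda'=\frac{\alpha_{k+1}\cdots\alpha_{k'-1}}{\eta_{k'}},\qquad \lambda=\alpha_k\eta_k\lambda',\qquad u_n=N\lambda'\sum_t\omega_{n,t}\,g_{n,j}(x_n^t),$$
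where the sum refers to round $k$, and $u_n=0$ for $n\notin\mathcal A^k$. The *size* of the loop is
$$s=\max\{|\lambda-1|,\ \|u\|_\infty\}.$$

The rounds $k+1,\dots,k'-1$ only rescale block $j$. Since the signs agree within each agent,
$$\sum_{n,t}\big|\lambda'\omega_{n,t}\,g_{n,j}(x_n^t)\big|=\frac1N\sum_n|u_n|\le\|u\|_\infty .$$
Hence (A.5) and Lemma A.1(1) give
$$\|\zeta_j^{k'}-\lambda\zeta_j^k-u\|_\infty\le\rho\|u\|_\infty\qquad\text{if }j<B, \tag{A.7}$$
$$|(\zeta^{k'}_{B})_i|\le(1+s)\,|(\zeta^k_{B})_i|+s\,a\nu^i\qquad\text{if }j=B. \tag{A.8}$$

**Lemma A.4** (Doubling). *Let $2\le j<B$. Consider an ordinary $(j+1)$-loop of size $s$, and suppose that $\tau=\min\{1,s\}/200$ is at least $\varepsilon$. Then the $j$-loops that partition it can be split into two groups, each of total size at least $\tau$.*

*Proof.* Number these $j$-loops in time order. Let their parameters be $\lambda_i,u^{(i)},s_i$, and put $\Sigma=\sum_is_i$.

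*Step 1: the total size is large.* The definitions give $\lambda=\prod_i\lambda_i$. Since $0\le g_{n,j+1}\le g_{n,j}$ and the signs agree within each agent, we also have
$$\|u\|_\infty\le\|u^{(1)}\|_\infty\prod_{i\ge2}|\lambda_i| .$$
Thus $s\le\prod_i(1+s_i)-1\le e^\Sigma-1$. It follows that $\Sigma\ge\frac12\min\{1,s\}=100\tau$.

*Step 2: size is comparable to displacement.* Let $X=\|\zeta_j-\mathbf 1\|_\infty$ at the start of loop $i$. Let $\Delta$ be the maximum norm of the change in $\zeta_j$ over that loop. By (A.7),
$$\Delta\le3s_i(1+X). \tag{A.9}$$
Suppose that $X\le1/10$. The first round of the loop is not full, so $u^{(i)}$ has a zero coordinate. Applying (A.7) in that coordinate, and in one where $|u^{(i)}_n|$ is largest, gives
$$\Delta\ge0.9|\lambda_i-1|-0.1\|u^{(i)}\|_\infty,\qquad\Delta\ge0.9\|u^{(i)}\|_\infty-1.1|\lambda_i-1| .$$
Nine times the first inequality plus the second yields $|\lambda_i-1|\le10\Delta/7$. The second then yields $\|u^{(i)}\|_\infty\le20\Delta/7$. So
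$$s_i\le3\Delta\qquad\text{whenever }X\le1/10. \tag{A.10}$$

*Step 3: one loop cannot dominate.* Let $i$ be the first index with $s_1+\dots+s_i\ge\tau$. It suffices to show that the later loops have total size at least $\tau$. Suppose that they do not. Then $s_i>98\tau$ by Step 1.

By Lemma A.3(3), the distance from $\zeta_j$ to $\mathbf 1$ is at most $\varepsilon\le\tau$ at both ends of the $(j+1)$-loop. By (A.9), at the start of loop $i$ we have
$$1+X\le(1+\tau)e^{3\tau}\le1+5\tau .$$
By (A.10), loop $i$ moves $\zeta_j$ by more than $32\tau$. It therefore ends at distance more than $27\tau$ from $\mathbf 1$. Applying (A.9) to the later loops, the final distance $X'$ satisfies
$$1+X'\ge(1-3\tau)(1+27\tau)>1+\tau,$$
because $\tau\le1/200$. This contradicts $X'\le\tau$. ∎

**Lemma A.5.** *Every ordinary $B$-loop has size at most $\sigma$.*

*Proof.* The function $\vartheta(s)=\min\{1,s\}^{1/20}$ is nondecreasing and subadditive, and $2\cdot200^{-1/20}>3/2$. So the $j$-loops within an ordinary $(j+1)$-loop of size $s$ satisfy
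$$\sum_i\vartheta(s_i)\ge\tfrac32\big(\vartheta(s)-(200\varepsilon)^{1/20}\big). \tag{A.11}$$
Indeed, this follows from Lemma A.4 when $\tau\ge\varepsilon$, and the right side is negative otherwise.

Fix an ordinary $B$-loop. Let $V_j$ be the sum of $\vartheta$ over the sizes of the $j$-loops inside it, and let $W=3K(200\varepsilon)^{1/20}$. There are at most $K$ loops at each level. Summing (A.11) gives
$$V_j-W\ge\tfrac32(V_{j+1}-W)\qquad(2\le j<B).$$
Since $V_2\le K$, we obtain $V_B\le W+K(2/3)^{B-2}\le\sigma^{1/20}$ by (A.2). As $\sigma<1$, the loop has size at most $\sigma$. ∎

### C. Proof of Theorem V.1

Say that a vector has *depth* at most $i$ if its last block is supported on the first $i$ coordinates. Affine combinations do not increase the largest depth seen so far. By (A.5), neither do local steps taken from points outside $G_B$. So the largest depth can increase only in $B$-rounds.

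List the $B$-rounds in order, and cut the list at every $B$-loop that is not ordinary. These loops are disjoint, and each contains a special round. Thus the list splits into at most $J+1$ *phases*. We claim that all vectors produced up to the end of phase $i$ have depth at most $i$.

Assume the claim for the earlier phases. At the first round $k$ of phase $i$, the model has depth at most $i-1$, so $(\zeta_B^k)_i=0$. For $i=1$, this holds because $\theta^0=0$. Consecutive rounds of the phase are joined by ordinary $B$-loops. By Lemma A.5 and (A.8), every round $k$ of the phase satisfies
$$|(\zeta^k_B)_i|\le a\nu^i\big((1+\sigma)^K-1\big)\le2K\sigma a\nu^i=\frac{\nu^i}{8K}.$$
Let $x^t\in G_B$ be a query in such a round. By (A.6), Lemma A.3(1)–(2) and Lemma A.1(1),
$$|(z_B(x^t))_i|\le2\cdot\frac{\nu^i}{8K}+6\rho\,a\nu^i\le\frac{\nu^i}{2K}.$$
If $x^t$ has depth at most $i$, Lemma A.1(3) shows that $x^{t+1}$ does too. So no step in the phase can be the first to exceed depth $i$. This proves the claim.

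The output therefore has depth at most $J+1$. Since $J+2\le Q$,
$$\|\hat\theta-\theta^\star\|\ \ge\ \rho^{2B}\nu^{J+2}\ \ge\ \rho^{2B}r^{J+2}\Big(1-\frac1K\Big)^{\frac32(K+2)}\ \ge\ \frac{\rho^{2B}r^2}{64}\,r^J .$$
Finally, $D\le2\sqrt N$ and $\rho^{2B}\ge e^{-C\log^2\Lambda}$. Enlarging $C$ to absorb the factor $r^2/(128\sqrt N)$ gives (1). The dimension is $NB+K+2$, and the remaining assertions were proved in Lemma A.2. ∎
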